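# A Short Duality-Gap Analysis of Minimax Fair Optimization over Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HierMinimax, due to Xu, Wang, Liang, Boudreau, and Sokun, trains a minimax fair model over a client-edge-cloud network. Its main theorem bounds the expected duality gap for convex losses. We show that this inequality is false as printed, and we give a short proof of a corrected one. The proof applies one elementary inequality twice. It needs no smoothness, no step-size restriction, and no unrolling of the hierarchy, and it yields the entire communication-convergence tradeoff announced for convex losses. Apart from absolute constants, the correction introduces three terms, and we prove that none of them can be omitted. We also recover the printed bound, with smaller constants, under the additional conditions that its original proof uses.

**CCS CONCEPTS:** Computing methodologies → Distributed algorithms; Theory of computation → Convex optimization.

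**KEYWORDS:** Minimax optimization, federated learning, duality gap

## 1 INTRODUCTION

In federated learning (FL), a model with small average loss may serve some participants badly. Minimax fairness [3] addresses this by solving

$$\min_{w\in\mathcal W}\max_{p\in\mathcal P}F(w,p),\qquad F(w,p)=\sum_{e\in\mathcal E}p_ef_e(w),\tag{1}$$

where $f_e$ is the loss of edge area $e$. Xu et al. [1] designed HierMinimax to solve (1) over three network layers. For convex losses and $\alpha\in[0,1)$, they announce a duality gap of $O(T^{-(1-\alpha)/2})$ after $T$ local steps and $O(T^{1-\alpha})$ cloud rounds.

Their proof follows the average of the client models. It expands each client's deviation from that average into four nested sums, and it closes a two-level recursion using smoothness. This route meets three obstacles: 1) an average of projected steps is not a projected step; 2) the average model depends on the sampled edges, so the sampled loss at that model is biased; and 3) the weight update carries sampling noise as well as data noise.

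We follow the clients' mean squared distance to a reference point instead. Aggregation at any layer can only reduce this quantity, so the hierarchy drops out of the argument. Our contributions are as follows.

- We give a short proof of a corrected form of [1, Theorem 1], for the unchanged algorithm and under fewer assumptions (Theorem 1). It gives the announced rate for every $\alpha$.
- We prove the printed bound in the setting that its original proof addresses, with a single self-bounding inequality in place of the divergence lemma (Theorem 2).
- We show that the printed statement fails in general, and that each of the three new terms is necessary (Theorem 3).

The literal statement of [1, Theorem 1] thus has no proof, and Theorems 1 and 2 are what we establish in its place. We do not treat the non-convex result sketched in [1].

Section 2 reviews earlier work, and Sections 3 and 4 fix the model and the algorithm. Section 5 states the bounds, Section 6 gives the counterexamples, and Section 7 concludes. Appendices A–C contain the whole proof of Theorem 1.

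## 2 RELATED WORK

### 2.1 Hierarchical and Constrained FL

Our tools are known individually. The sum of the agents' squared distances is a classical potential in constrained consensus [6], and Patel et al. [7] use it for local SGD. Comparison with a centralized trajectory restarted in each round appears in [8] and, for hierarchies, in [9]. Using gradient monotonicity in place of smoothness to compare two trajectories follows Bassily et al. [10].

Rahimi and Kalogerias [5] analyze projected FedAvg for nonsmooth convex losses under a fixed participation law. The cost of client sampling is studied in [12], and difficulties with averaging projected or proximal iterates are discussed in [13].

### 2.2 Minimax Optimization

The closest analyses are [1] and its two-layer predecessor DRFA [2]. Both use the virtual average of local SGD [14], rely on smoothness, and take the expectation before maximizing over comparators. Liu et al. [4] obtain a rate of $O(T^{-3/8})$, up to an oracle error, for a Wasserstein-robust variant of DRFA.

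Moving the maximum inside the expectation by isolating a martingale is standard since Nemirovski et al. [11]. Our Lemma 2 is a Euclidean form of that idea. What we add is the combination of these tools, the corrected bound, and the counterexamples.

## 3 MINIMAX OPTIMIZATION OVER THREE LAYERS

There are $N_{\mathcal E}$ edge areas with $N_0$ clients each. The clients of area $e$ share a differentiable convex loss $f_e$. The set $\mathcal W\subset\mathbb R^d$ and the subset $\mathcal P$ of the probability simplex are compact and convex. Norms and projections $\Pi$ are Euclidean.

For a random output $(\hat w,\hat p)$, define

$$\begin{aligned}\mathrm{Gap}&=\mathbb E\Big[\max_{p\in\mathcal P}F(\hat w,p)-\min_{u\in\mathcal W}F(u,\hat p)\Big],\\ \mathrm{Gap}_0&=\max_{p\in\mathcal P}\mathbb EF(\hat w,p)-\min_{u\in\mathcal W}\mathbb EF(u,\hat p).\end{aligned}$$

Then $\mathrm{Gap}_0\le\mathrm{Gap}$. The theorem in [1] is stated for $\mathrm{Gap}$, while its proof starts from $\mathrm{Gap}_0$ [1, Eq. (24)].

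## 4 THE HIERMINIMAX ALGORITHM

The algorithm starts at fixed $w^{(0)}\in\mathcal W$ and $p^{(0)}\in\mathcal P$. It runs $K$ rounds of $\tau=\tau_1\tau_2$ steps, so $T=K\tau$. Let $\mathcal F_k$ be the history before round $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. All mini-batches are fresh and independent, and they give unbiased losses and gradients.

### 4.1 Phase 1: Model Update

The cloud draws $m_{\mathcal E}$ areas, each with law $p^{(k)}$. An area drawn twice is run twice. Number the resulting clients $n=1,\dots,m$, where $m=m_{\mathcal E}N_0$, and call their losses $f_n$. Write $\bar{\mathbb E}X_n=\mathbb E_k[\frac1m\sum_nX_n]$. The sampling rule gives

$$\bar{\mathbb E}f_n(z)=F(z,p^{(k)})\quad\text{for every }\mathcal F_k\text{-measurable }z\in\mathcal W.\tag{2}$$

Every client starts at $w^{(k)}$ and repeats

$$w_n\leftarrow\Pi_{\mathcal W}\big(w_n-\eta_w\nabla f_n(w_n;\xi)\big).$$

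Each sampled area averages its models after every $\tau_1$ steps. After $\tau$ steps, the cloud averages all models to form $w^{(k+1)}$.

Let $w_n^{k,s}$ be the model of client $n$ after $s$ steps and any aggregation that follows. In particular, $w_n^{k,\tau}=w^{(k+1)}$. With $\bar w^{k,s}=\frac1m\sum_nw_n^{k,s}$, the outputs are

$$\hat w=\frac1T\sum_{k<K}\sum_{s<\tau}\bar w^{k,s},\qquad\hat p=\frac1K\sum_{k<K}p^{(k)}.$$

### 4.2 Phase 2: Weight Update

The checkpoint is $\bar w^{k,c}$, where $c$ is independent and uniform on $\{0,\dots,\tau-1\}$. The cloud picks a uniform subset of $m_{\mathcal E}$ areas. For an area $e$ in this subset, $v_e$ is $N_{\mathcal E}/m_{\mathcal E}$ times its clients' average mini-batch loss at the checkpoint. For the other areas, $v_e=0$. Then

$$p^{(k+1)}=\Pi_{\mathcal P}\big(p^{(k)}+\eta_p\tau v\big).$$

Let $\mathcal G_k$ extend $\mathcal F_k$ by the areas and iterates of Phase 1, without $c$, and let $\mathcal G_K=\mathcal F_K$. For all $p$,

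$$\tau\big\langle\mathbb E[v\mid\mathcal G_k],p\big\rangle=\sum_{s<\tau}F(\bar w^{k,s},p).\tag{3}$$

## 5 CONVERGENCE ANALYSIS

The assumptions are those of [1]. Each holds for all $w\in\mathcal W$, $p\in\mathcal P$, and $e\in\mathcal E$.

**Assumption 1 (Domains).** $\mathcal W$ and $\mathcal P$ have diameters $R_{\mathcal W}$ and $R_{\mathcal P}$.

**Assumption 2 (Smoothness).** $\nabla f_e$ and $\nabla F$ are $L$-Lipschitz.

**Assumption 3 (Gradients).** $\|\nabla f_e(w)\|\le G_w$ and $\sum_jf_j(w)^2\le G_p^2$.

**Assumption 4 (Variances).** $\mathbb E\|\nabla f_e(w;\xi)-\nabla f_e(w)\|^2\le\sigma_w^2$ and $\sum_j\operatorname{Var}f_j(w;\xi)\le\sigma_p^2$.

**Assumption 5 (Dissimilarity).** $\sum_jp_j\|\nabla f_e(w)-\nabla f_j(w)\|^2\le\Psi$.

Let $V^2$ be any constant upper bound on $\mathbb E[\|v\|^2\mid\mathcal G_k]$. Each area enters Phase 2 with probability $m_{\mathcal E}/N_{\mathcal E}$, so we may always take

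$$V^2=\frac{N_{\mathcal E}}{m_{\mathcal E}}\Big(G_p^2+\frac{\sigma_p^2}{N_0}\Big).\tag{4}$$

The claim of [1, Theorem 1] is $\mathrm{Gap}\le B$, where

$$\begin{aligned}B={}&\frac{R_{\mathcal P}^2}{2\eta_pT}+\frac{\eta_p\tau}2\Big(G_p^2+\frac{\sigma_p^2}m\Big)+\frac{N_{\mathcal E}R_{\mathcal W}^2}{2\eta_wT}+\frac{\eta_wN_{\mathcal E}G_w^2}2+\frac{\eta_w\sigma_w^2}{2N_0}\\&+10LN_{\mathcal E}\eta_w^2\Big[\tau_1^2\Big(\frac{m+1}m\sigma_w^2+\Psi\Big)+\tau^2\Big(\frac{m_{\mathcal E}+1}{N_0}\sigma_w^2+\Psi\Big)\Big].\end{aligned}$$

### 5.1 Convex Loss

In round $k$, we compare the clients with exact projected gradient descent:

$$y^0=w^{(k)},\qquad y^{s+1}=\Pi_{\mathcal W}\big(y^s-\eta_w\nabla_wF(y^s,p^{(k)})\big).$$

This trajectory is determined before the areas are drawn. Hence (2) applies to $y^s$, although it does not apply to $\bar w^{k,s}$.

**Lemma 1 (Distance to the Reference).** *Under Assumptions 1 and 3–5, for $0\le s\le\tau$,*

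$$\bar{\mathbb E}\|w_n^{k,s}-y^s\|^2\le r^2:=\eta_w^2\tau\,(8G_w^2+2\sigma_w^2+4\tau\Psi).$$

*Proof.* See Appendix B. □

**Theorem 1.** *Under Assumptions 1 and 3–5, for all $\eta_w,\eta_p>0$,*

$$\mathrm{Gap}\le\frac{R_{\mathcal P}^2}{\eta_pT}+\eta_p\tau V^2+\frac{R_{\mathcal W}^2}{\eta_wT}+\frac{\eta_w}2\big(17G_w^2+5\sigma_w^2+9\tau\Psi\big).\tag{5}$$

*Proof.* See Appendix C. □

Take $\tau=\Theta(T^\alpha)$ and $\eta_w=\eta_p=(\tau T)^{-1/2}$. Then (5) gives

$$\mathrm{Gap}=O\big(\sqrt{\tau/T}\big)=O\big(T^{-(1-\alpha)/2}\big)$$

with $K=\Theta(T^{1-\alpha})$ cloud rounds, for every $\alpha\in[0,1)$. This is the tradeoff announced in [1], with a different choice of $\eta_w$. The proof applies unchanged to any number of intermediate averaging layers.

The terms of (5) involving $R_{\mathcal P}$, $R_{\mathcal W}$, and $G_w$ sum to at most $17B$. Section 6 shows that each of the other three is unavoidable.

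### 5.2 The Printed Bound

The divergence lemma of [1] assumes

$$40\eta_w^2L^2\tau_1^2(1+\tau_2^2)\le1.\tag{6}$$

The proof there also uses three properties that do not follow from Assumptions 1–5:

- **(C1)** The projections onto $\mathcal W$ are inactive. This is used to unroll the iterates in [1, Appendix B].
- **(C2)** $\mathbb E[\frac1m\sum_nf_n(\bar w^{k,s})]=\mathbb EF(\bar w^{k,s},p^{(k)})$ for all $k$ and $s<\tau$. This is the sampling step in [1, Eq. (18)].
- **(C3)** One may take $V^2=G_p^2+\sigma_p^2/m$. This is how the variance claim of [1, Appendix A] is used.

**Theorem 2.** *Under Assumptions 1–5, (6), and (C1)–(C3),*

$$\begin{aligned}\mathrm{Gap}_0\le{}&\frac{R_{\mathcal P}^2}{2\eta_pT}+\frac{\eta_p\tau}2\Big(G_p^2+\frac{\sigma_p^2}m\Big)+\frac{R_{\mathcal W}^2}{2\eta_wT}+\frac{\eta_w}2\Big(G_w^2+\frac{\sigma_w^2}m\Big)\\&+3L\eta_w^2\Big[\tau^2\Psi+\Big(\tau_1+\frac\tau{N_0}\Big)\sigma_w^2\Big]\ \le\ B.\end{aligned}$$

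*Proof.* See Appendix D. □

## 6 COUNTEREXAMPLES

**Theorem 3.** *Consider any one of the terms* (a) $\eta_w\tau\Psi$, (b) $\eta_w\sigma_w^2$, (c) $\eta_p\tau V^2$. *There is a sequence of instances satisfying Assumptions 1–5 and (6) on which $\mathrm{Gap}_0$ is at least a fixed positive multiple of that term, while $B$ and the other two terms are of smaller order. In particular, $\mathrm{Gap}_0/B$ is unbounded.*

*Proof.* In all instances the losses are affine, $\mathcal P$ is the full simplex, $p^{(0)}$ is uniform, $m_{\mathcal E}=1$, and $V^2$ is given by (4). Condition (6) holds far enough along each sequence. Constants that vanish may be replaced by sufficiently small positive ones.

**(a)** Take two areas, $N_0=1$, exact oracles, and

$$\mathcal W=[0,1]\times[-1,1],\qquad f_1(a,b)=3a+b,\qquad f_2(a,b)=-a-b.$$

All problem constants are fixed, and $\Psi=20$. Suppose $\eta_w\tau\le1$, and put $\theta=\eta_w(\tau-1)/2$ and $q=\mathbb E\hat p_2$.

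Whenever area 2 is drawn, the first coordinate after $s$ steps is at least $\eta_ws$. So the first coordinate of $\hat w$ has mean at least $q\theta$. The comparators $p=(\frac12,\frac12)$ and $u=(0,\pm1)$ give

$$\mathrm{Gap}_0\ge q\theta+|1-2q|\ge\frac\theta2=\frac{\eta_w(\tau-1)}4.$$

Let $\tau\to\infty$ with $\eta_w=\tau^{-3/2}$, $\eta_p=\tau^{-2}$, and $T=\tau^3$. The lower bound has order $\tau^{-1/2}$, whereas $B$ and the other two terms are $O(\tau^{-1})$.

**(b)** Take two areas, $\tau=1$, $N_0=j\ge2$, $\mathcal W=[0,1]$, and $f_e(w;\xi)=\xi w$. Here $\xi=4j-1$ with probability $1/(2j)$, and $\xi=-1$ otherwise. Then $f_e(w)=w$, and we may take $\Psi=0$, $\sigma_w^2=8j$, and $\sigma_p^2=16j$. Set $\eta_w=\eta_p=j^{-2}$ and $T=j^4$.

Let $\theta_k$ be the fraction of clients that draw $-1$ in Phase 1 of round $k$. Then $w^{(k+1)}\ge\theta_k\min\{w^{(k)}+\eta_w,1\}$. Since $j\eta_w\le1$, iterating $j$ times gives

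$$w^{(k)}\ge j\eta_w\,\theta_{k-j}\cdots\theta_{k-1}\qquad(k\ge j).$$

By independence, the product of the $\theta$'s has mean $(1-\frac1{2j})^j\ge\frac12$. As $T\ge2j$,

$$\mathrm{Gap}_0=\mathbb E\hat w\ge\frac{j\eta_w}4=\frac{\eta_w\sigma_w^2}{32}=\frac1{4j}.$$

Here $B$ and the other two terms are $O(j^{-2})$.

**(c)** Take $\mathcal W=\{0\}$, $\tau=N_0=1$, exact oracles, and $j\ge3$ areas with constant losses $2,1,0,\dots,0$. Then $G_p^2=5$, $V^2=5j$, and $\mathrm{Gap}_0\ge\mathbb E\hat p_2$. Set $\eta_p=j^{-2}$ and $T=j^4$.

Drawing area 2 in Phase 2 adds $1/j$ to $p_2$. Projection onto the simplex then removes total mass $1/j$, by subtracting a common threshold and truncating at zero. Either $p_2$ becomes 1, or another coordinate stays positive and loses at least as much as $p_2$ does. In both cases $p_2\ge1/(2j)$ afterwards.

Drawing an area other than 1 or 2 leaves $p$ unchanged. With probability $\frac12(1-(1-2/j)^k)$, one of these two areas was drawn before round $k$ and the latest such draw was area 2. Therefore

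$$\mathrm{Gap}_0\ge\frac1{4j}\Big(1-\frac j{2T}\Big)\ge\frac1{8j}=\frac{\eta_pV^2}{40}.$$

Here $B=O(j^{-2})$, and the other two terms vanish. □

## 7 CONCLUSION

The convex tradeoff of HierMinimax follows from one inequality for the clients' mean squared distance, applied to a reference trajectory and to a fixed comparator. Smoothness and the details of the hierarchy play no role. The printed bound needs three additional terms in general, and it holds for $\mathrm{Gap}_0$ under the conditions of Theorem 2.

## REFERENCES

[1] W. Xu, J. Wang, B. Liang, G. Boudreau, and H. Sokun. 2024. Distributed minimax fair optimization over hierarchical networks. In *Proc. of ICPP*.

[2] Y. Deng, M. M. Kamani, and M. Mahdavi. 2020. Distributionally robust federated averaging. In *Proc. of NeurIPS*.

[3] M. Mohri, G. Sivek, and A. T. Suresh. 2019. Agnostic federated learning. In *Proc. of ICML*.

[4] Y. Liu, Z. Li, P. You, and A. Cherukuri. 2026. Communication-efficient distributionally robust federated averaging with multi-source data. arXiv:2611.20060.

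[5] H. Rahimi and D. Kalogerias. 2026. FedeRage: Provably convergent agnostic federated learning under general client drift. arXiv:2609.21057.

[6] A. Nedić, A. Ozdaglar, and P. A. Parrilo. 2010. Constrained consensus and optimization in multi-agent networks. *IEEE Trans. Autom. Control* 55, 4.

[7] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. 2026. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

[8] S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, et al. 2019. Adaptive federated learning in resource constrained edge computing systems. *IEEE J. Sel. Areas Commun.* 37, 6.

[9] L. Liu, J. Zhang, S. H. Song, and K. B. Letaief. 2020. Client-edge-cloud hierarchical federated learning. In *Proc. of ICC*.

[10] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. In *Proc. of NeurIPS*.

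[11] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 4.

[12] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. In *Proc. of ICML*.

[13] H. Yuan, M. Zaheer, and S. Reddi. 2021. Federated composite optimization. In *Proc. of ICML*.

[14] S. U. Stich. 2019. Local SGD converges fast and communicates little. In *Proc. of ICLR*.

## A PREREQUISITES TO PROOFS

Within a round we drop the index $k$ and write

$$\eta=\eta_w,\qquad f=F(\cdot,p^{(k)}),\qquad\delta_n=f_n-f,\qquad D_s(z)=\bar{\mathbb E}\|w_n^s-z\|^2.$$

Assumption 5 and Jensen's inequality give $\|\nabla\delta_n\|\le\sqrt\Psi$ on $\mathcal W$.

For $\mathcal F_k$-measurable $z\in\mathcal W$ and $b\in\mathbb R^d$,

$$\begin{aligned}D_{s+1}\big(\Pi_{\mathcal W}(z-\eta b)\big)&\le\bar{\mathbb E}\big\|w_n^s-z-\eta\big(\nabla f_n(w_n^s;\xi)-b\big)\big\|^2\\&\le D_s(z)-2\eta\,\bar{\mathbb E}\langle\nabla f_n(w_n^s)-b,\,w_n^s-z\rangle+\eta^2\big((G_w+\|b\|)^2+\sigma_w^2\big).\end{aligned}\tag{7}$$

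The first line holds because averaging a group of points cannot increase their mean squared distance to a given point, and because projection is nonexpansive. The second line expands the square and uses Assumptions 3 and 4.

## B PROOF OF LEMMA 1

Apply (7) with $z=y^s$ and $b=\nabla f(y^s)$, so that $\|b\|\le G_w$. Since $\nabla f$ is monotone,

$$\langle\nabla f_n(w_n^s)-\nabla f(y^s),\,w_n^s-y^s\rangle\ge\langle\nabla\delta_n(w_n^s),\,w_n^s-y^s\rangle\ge-\sqrt\Psi\,\|w_n^s-y^s\|.$$

Let $\rho^2=\max_{s\le\tau}D_s(y^s)$. Summing from $D_0(y^0)=0$ and using Cauchy–Schwarz gives

$$\rho^2\le2\eta\tau\sqrt\Psi\,\rho+\eta^2\tau(4G_w^2+\sigma_w^2).$$

The first term on the right is at most $\rho^2/2+2\eta^2\tau^2\Psi$. Hence $\rho^2\le r^2$. □

## C PROOF OF THEOREM 1

One telescoping lemma serves both the model and the weights.

**Lemma 2 (Telescoping under a Maximum).** *Let $x_0,\dots,x_K$ lie in a compact set $\mathcal X$ of diameter $R$ and be adapted to a filtration $(\mathcal H_k)$, with $x_0$ fixed. Put*

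$$\Delta_k(u)=\|x_k-u\|^2-\mathbb E\big[\|x_{k+1}-u\|^2\mid\mathcal H_k\big].$$

*Then, for any $\mathcal H_k$-measurable points $z_k$,*

$$\mathbb E\max_{u\in\mathcal X}\sum_{k<K}\Delta_k(u)\le2R^2+\sum_{k<K}\mathbb E\|x_{k+1}-z_k\|^2.$$

*Proof.* Translate so that $x_0=0$, and let $Z=\sum_k(x_{k+1}-\mathbb E[x_{k+1}\mid\mathcal H_k])$. Expanding the squares and using $\|u\|\le R$,

$$\sum_k\Delta_k(u)=\sum_k\Delta_k(0)+2\langle x_K-Z,u\rangle\le\sum_k\Delta_k(0)+\|x_K\|^2+\|Z\|^2+2R^2.$$

The first two terms on the right cancel in expectation. The increments of $Z$ are orthogonal, and a conditional mean minimizes mean squared error. So $\mathbb E\|Z\|^2\le\sum_k\mathbb E\|x_{k+1}-z_k\|^2$. □

*Proof of Theorem 1.* With sums over $k<K$ and $s<\tau$, define

$$S_{\mathcal W}(u)=\sum_{k,s}\big[F(\bar w^{k,s},p^{(k)})-F(u,p^{(k)})\big],\qquad S_{\mathcal P}(p)=\sum_{k,s}\big[F(\bar w^{k,s},p)-F(\bar w^{k,s},p^{(k)})\big].$$

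Convexity in $w$ and linearity in $p$ give

$$T\big(F(\hat w,p)-F(u,\hat p)\big)\le S_{\mathcal W}(u)+S_{\mathcal P}(p).\tag{8}$$

**The model.** Since $f_n=f+\delta_n$ is convex and $\delta_n$ is $\sqrt\Psi$-Lipschitz,

$$\langle\nabla f_n(w_n^s),w_n^s-u\rangle\ge f(w_n^s)+\delta_n(y^s)-\sqrt\Psi\,\|w_n^s-y^s\|-f_n(u).$$

By (2), $\bar{\mathbb E}\delta_n(y^s)=0$ and $\bar{\mathbb E}f_n(u)=f(u)$. By Jensen's inequality and Lemma 1, the right side therefore has $\bar{\mathbb E}$-mean at least $\mathbb E_kf(\bar w^s)-f(u)-r\sqrt\Psi$. Apply (7) with $z=u$ and $b=0$, and sum over the round:

$$\begin{aligned}2\eta\sum_s\big[\mathbb E_kf(\bar w^s)-f(u)\big]\le{}&\|w^{(k)}-u\|^2-\mathbb E_k\|w^{(k+1)}-u\|^2\\&+\eta^2\tau(G_w^2+\sigma_w^2)+2\eta\tau r\sqrt\Psi.\end{aligned}$$

Now sum over $k$, maximize over $u$, and take expectations. The terms $\mathbb E_kf(\bar w^s)$ do not involve $u$, so the left side becomes $2\eta\,\mathbb E\max_uS_{\mathcal W}(u)$.

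On the right, use Lemma 2 with $\mathcal H_k=\mathcal F_k$, $x_k=w^{(k)}$, and $z_k$ the point $y^\tau$ of round $k$. Lemma 1 gives $\mathbb E\|x_{k+1}-z_k\|^2\le r^2$. Since $2\eta\tau r\sqrt\Psi\le r^2+\eta^2\tau^2\Psi$,

$$\begin{aligned}2\eta\,\mathbb E\max_uS_{\mathcal W}(u)&\le2R_{\mathcal W}^2+K\big[2r^2+\eta^2\tau(G_w^2+\sigma_w^2+\tau\Psi)\big]\\&=2R_{\mathcal W}^2+\eta^2T\,(17G_w^2+5\sigma_w^2+9\tau\Psi).\end{aligned}\tag{9}$$

**The weights.** Expand $\|p^{(k+1)}-p\|^2\le\|p^{(k)}+\eta_p\tau v-p\|^2$ and use (3):

$$\begin{aligned}2\eta_p\sum_s\big[F(\bar w^s,p)-F(\bar w^s,p^{(k)})\big]\le{}&\|p^{(k)}-p\|^2-\mathbb E\big[\|p^{(k+1)}-p\|^2\mid\mathcal G_k\big]\\&+\eta_p^2\tau^2V^2.\end{aligned}\tag{10}$$

Use Lemma 2 with $\mathcal H_k=\mathcal G_k$ and $x_k=z_k=p^{(k)}$. Since $\|p^{(k+1)}-p^{(k)}\|\le\eta_p\tau\|v\|$,

$$2\eta_p\,\mathbb E\max_pS_{\mathcal P}(p)\le2R_{\mathcal P}^2+2\eta_p^2\tau TV^2.\tag{11}$$

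Substituting (9) and (11) into (8) proves (5). □

*Remark.* If the checkpoint index ranges over $\{1,\dots,\tau\}$, then (10) holds with $\bar w^{s+1}$ in place of $\bar w^s$. Since $\mathbb E\|\bar w^{s+1}-\bar w^s\|\le\eta\sqrt{G_w^2+\sigma_w^2}$, this adds at most $2\eta(G_w^2+\sigma_w^2)$ to (5). Theorem 3 holds under either convention.

## D PROOF OF THEOREM 2

Here we follow the virtual average, as in [1, 2, 14]. Fix a round and put

$$\beta^2=\max_{s<\tau}\max_{n,n'}\mathbb E\|w_n^s-w_{n'}^s\|^2,\qquad\nu^2=\Big(\tau_1+\frac\tau{N_0}\Big)\sigma_w^2.$$

By (C1), $(w^{(k)}-w_n^s)/\eta$ is a sum of $s$ stochastic gradients. Those from completed blocks of $\tau_1$ steps are averaged over the area, and the rest are the client's own. By orthogonality, the noise in this sum has mean square at most $\nu^2$. At any step $i$, the exact gradients of clients $n$ and $n'$ differ by at most $L\|w_n^i-w_{n'}^i\|+2\sqrt\Psi$. Minkowski's inequality therefore gives

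$$\beta\le\eta\tau\big(L\beta+2\sqrt\Psi\big)+2\eta\nu.$$

Condition (6) implies $\eta\tau L\le1/6$. Thus $\beta\le\frac{12}5\eta(\tau\sqrt\Psi+\nu)$, and

$$\mathbb E\frac1m\sum_n\|w_n^s-\bar w^s\|^2=\frac1{2m^2}\sum_{n,n'}\mathbb E\|w_n^s-w_{n'}^s\|^2\le\frac{\beta^2}2\le6\eta^2(\tau^2\Psi+\nu^2).\tag{12}$$

By (C1) again, $\bar w^{s+1}=\bar w^s-\eta h^s$, where the mean stochastic gradient $h^s$ satisfies $\mathbb E\|h^s\|^2\le G_w^2+\sigma_w^2/m$. Convexity and smoothness give

$$\langle\nabla f_n(w_n^s),\bar w^s-u\rangle\ge f_n(\bar w^s)-f_n(u)-\frac L2\|w_n^s-\bar w^s\|^2.$$

For fixed $u$, expand $\mathbb E\|\bar w^{s+1}-u\|^2$ and insert this inequality. Apply (C2), (2), and (12), and telescope over all $T$ steps:

$$\frac{\mathbb ES_{\mathcal W}(u)}T\le\frac{R_{\mathcal W}^2}{2\eta T}+\frac\eta2\Big(G_w^2+\frac{\sigma_w^2}m\Big)+3L\eta^2(\tau^2\Psi+\nu^2).$$

For fixed $p$, the expectation of (10) telescopes to

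$$\frac{\mathbb ES_{\mathcal P}(p)}T\le\frac{R_{\mathcal P}^2}{2\eta_pT}+\frac{\eta_p\tau V^2}2.$$

Together with (8) and (C3), these give the first inequality of the theorem. The comparison with $B$ holds term by term. □
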